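# The Speed Limit of Reduced Control Systems with Skew-Symmetric Drift Is Sharp up to the Square Root of the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a semisimple orthogonal symmetric Lie algebra of rank $r\ge2$ with irreducible Weyl group. Consider a bilinear system on $\mathfrak p$ with skew-symmetric drift and fast, full control on the compact group $\mathbf K$. The speed limit $c$ of Malvetti, Dirr, vom Ende and Schulte-Herbrüggen bounds the time $T$ needed to join any two unit vectors from below by a multiple of $1/c$. We prove the converse $T\le C\sqrt r/c$, with $C$ absolute, and show that in each such Lie algebra some drift attains this order. For $r\ge32$ we also prove a refined speed limit, which determines $T$ for every individual drift within a factor $O(\log r)$ in either direction. As an application, any Hamiltonian on $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$ at operator distance one from the local Hamiltonians joins any two pure states, under fast local control, in time $O(\sqrt{\min(d_1,d_2)})$. This order is optimal.

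**Key words.** Reduced control system, symmetric Lie algebra, speed limit, control time, entanglement

**MSC codes.** 93B03, 93B05, 81Q93, 20F55

## 1. Introduction

### 1.1. Motivation

Malvetti, Dirr, vom Ende and Schulte-Herbrüggen [1] showed that fast control on $\mathbf K$ reduces a system on $\mathfrak p$ to a system on a maximal Abelian subspace $\mathfrak a$. The reduced velocities are bounded, so distance divided by maximal speed is a lower bound on every transfer time [1, Sec. 4.1]. We ask how far this bound can be improved for drifts that preserve the norm.

A simple example shows that there is room. Take two $d$-level systems with fast local unitary control, so that the reduced state is the unit vector of Schmidt coefficients. Let the drift couple two maximally entangled states with unit strength. The maximal speed is of order one, and so is the resulting bound on the time. However, product states have overlap at most $d^{-1/2}$ with the coupled states. Hence the largest Schmidt coefficient moves at speed $O(d^{-1/2})$, and some transfers take time of order $\sqrt d$. This is the mechanism of the Farhi–Gutmann bound for quantum search [9].

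Other drifts might be slower still. Rotating two Schmidt coefficients at a time, for instance, may require $d-1$ rotations at rate $1/d$. We show that $\sqrt d$ is nevertheless the worst case.

The closest earlier work is Malvetti's study of bipartite systems [2]. It proves controllability and bounds the control time from below by $\pi/4$ divided by the maximal speed [2, Prop. 3.10]. Optimal solutions are known in low dimensions [3, 4, 5]. Further lower bounds come from the distance to uncontrollability and from graph cuts [6], and from diameters of quotient spaces [7]. We know of no earlier upper bound of the optimal order that holds for all couplings.

Two of our tools are familiar. Averaging a drift over a finite group is standard in Hamiltonian simulation [8]. Testing an operator norm on indicator vectors is standard in discrepancy theory, where it costs a logarithm [10]. Here a choice of weights avoids that loss.

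### 1.2. Outline

Section 2 defines the control time $T(X)$ and the maximal speed $c(X)$ of a skew-symmetric drift $X$. Section 3 measures how strongly $X$ couples vectors with supports of different sizes.

In Section 4 we show that, for irreducible Weyl groups of rank $r\ge2$, the supremum of $T(X)c(X)$ has order exactly $\sqrt r$ (Theorem 4.2). In Section 5 we assume $r\ge32$ and build from the couplings a weighted graph with fewer than $\log_2r$ vertices. Its diameter determines $T(X)$ within a factor $O(\log r)$ (Theorem 5.3).

Section 6 applies the results to two distinguishable particles, two bosons and two fermions. Section 7 works out an example whose hardest targets have intermediate rank. Two technical proofs are given in Appendix A.

### 1.3. Symmetric Lie Algebras

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a semisimple orthogonal symmetric Lie algebra, with associated compact connected group $\mathbf K$, maximal Abelian subspace $\mathfrak a\subseteq\mathfrak p$ and Weyl group $\mathbf W$. **Throughout, $\mathbf W$ acts irreducibly on $\mathfrak a$, and $r=\dim\mathfrak a\ge2$.**

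By a root we mean a normal vector of a reflection in $\mathbf W$. The orthogonal projection onto a subspace $E$ is $\Pi_E$. Kostant's convexity theorem [11] gives $\Pi_{\mathfrak a}\mathrm{Ad}_Kx\in\operatorname{conv}(\mathbf Wx)$ for $x\in\mathfrak a$ and $K\in\mathbf K$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$$(x\wedge y)a=\langle x,a\rangle y-\langle y,a\rangle x .$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

For $r\ge32$, the classification of Weyl groups leaves two models.

- *Type A.* Here $n=r+1$, $\mathfrak a=\{x\in\mathbb R^n:\sum_i x_i=0\}$, and $\mathbf W$ consists of the coordinate permutations.
- *Signed type.* Here $n=r$, $\mathfrak a=\mathbb R^n$, and $\mathbf W$ consists of all signed permutations, or of those with an even number of sign changes.

In both models, $\bar x$ is the projection of $x\in\mathbb R^n$ onto $\mathfrak a$, and operators on $\mathfrak a$ are extended by zero on $\mathfrak a^\perp$. For nonempty $S\subseteq\{1,\dots,n\}$, let $\mathbf 1_S$ be its indicator vector and $f_S=\mathbf 1_S/\sqrt{|S|}$. Then $1-|S|/n\le|\bar f_S|^2\le1$, and in type A we have $\bar{\mathbf 1}_{S^c}=-\bar{\mathbf 1}_S$. Finally, put $h=\bar e_1/|\bar e_1|$, so that $h_1^2\ge1-1/n$.

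## 2. Control Systems

Let $X$ be a skew-symmetric operator on $\mathfrak p$, and consider
$$p'=Xp+\sum_iu_i(t)\,\mathrm{ad}_{k_i}p.\tag{A}$$
The $k_i$ generate the Lie algebra $\mathfrak k$, and the $u_i$ are arbitrary locally integrable functions. The *control time* $T(X)$ is the infimum of all $T$ such that (A) steers every unit vector exactly to every other unit vector within time $T$.

### 2.1. Reduced Control System

The induced vector fields $X_K=\Pi_{\mathfrak a}\mathrm{Ad}_K^{-1}X\,\mathrm{Ad}_K|_{\mathfrak a}$ are skew-symmetric. With $\Omega=\operatorname{conv}\{X_K:K\in\mathbf K\}$, the relaxed reduced system is
$$a'\in\Omega a.\tag{C}$$
The maximum over the unit sphere of the speed limit of [1] is
$$c(X)=\max_{K\in\mathbf K}\|X_K\|.$$
We use three results of [1].

- **(F1)** The set $\Omega$ is invariant under conjugation by $\mathbf W$ [1, Lem. A.2].
- **(F2)** If $p$ solves (A), then the path in a closed Weyl chamber that meets the same $\mathbf K$-orbits solves (C) [1, Thm. 3.8].
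- **(F3)** Suppose (C) steers $a$ to $b$ in time $t>0$. Then every point of $\mathrm{Ad}_{\mathbf K}b$ lies in the closure of the set that (A) reaches at time $t$ from any given point of $\mathrm{Ad}_{\mathbf K}a$ [1, Prop. 4.3].

If $c(X)=0$, then $T(X)=\infty$ by (F2). We assume $c(X)>0$ from now on.

**Lemma 2.1.** *Let $E\subseteq\mathfrak a$ be a subspace whose orthogonal complement in $\mathfrak a$ is spanned by roots. Then $\Pi_EA\Pi_E\in\Omega$ for all $A\in\Omega$. In particular, $0\in\Omega$.*

*Proof.* Average $wAw^{-1}$ over the group generated by the reflections in these roots. The average $A_0\in\Omega$ commutes with each of the reflections, so each of the roots is an eigenvector of $A_0$. Since $A_0$ is skew-symmetric, it annihilates them, and $A_0=\Pi_EA_0\Pi_E$. The group fixes $E$ pointwise, so $\Pi_EA_0\Pi_E=\Pi_EA\Pi_E$. ∎

The next lemma, proved in Appendix A, allows us to work with (C) alone.

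**Lemma 2.2.** *$T(X)$ is the infimum of all $T$ such that, for all unit vectors $a,b\in\mathfrak a$, system (C) steers $a$ into $\mathbf Wb$ within time $T$.*

### 2.2. Plane Rotations

A plane $E\subseteq\mathfrak a$ *has rate at least* $\omega>0$ if $\omega\,x\wedge y\in\Omega$ for some orthonormal basis $x,y$ of $E$. A constant control in (C) then produces any rotation of $E$, fixing $E^\perp$, within time $2\pi/\omega$. One direction of rotation suffices, because the motion is periodic.

## 3. Couplings Between Scales

In this section $r\ge32$. For integers $1\le k,l\le n/16$, choose disjoint sets $S,U$ of sizes $k,l$ and define
$$\beta(k,l)=\max_{A\in\Omega}|\langle f_U,Af_S\rangle|.$$
By (F1), this does not depend on the choice of sets. It is symmetric in $k,l$ and at most $c(X)$. We also use the norms
$$\|y\|_{(l)}=\max\big\{\sqrt l\,\|y\|_\infty,\ \|y\|_1/\sqrt l\big\}.$$

Recall that a vector in $[0,1]^N$ with sum at most $l$ is a convex combination of indicators of sets with at most $l$ elements. If the sum equals $l$, sets with exactly $l$ elements suffice.

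**Lemma 3.1.** *Let $|S|=k$, and let $y\in\mathbb R^n$ be nonzero, nonnegative and zero on $S$.*

1. *For all $A\in\Omega$ we have $|\langle y,Af_S\rangle|\le2\beta(k,l)\|y\|_{(l)}$.*
2. *One of the two operators $\pm\dfrac{\beta(k,l)}{2\|y\|_{(l)}}\,\bar f_S\wedge\bar y$ belongs to $\Omega$.*

*Proof.* Normalize so that $\|y\|_{(l)}=1$. Fix $U\subseteq S^c$ of size $l$, and let $\mathbf W_S$ be the stabilizer of $\bar f_S$. We claim that
$$\tfrac12\bar y\in\operatorname{conv}(\mathbf W_S\bar f_U)+\mathbb R\bar f_S.\tag{3.1}$$

In type A, choose $\vartheta\in[0,l/(n-k)]$ so that $\frac{\sqrt l}2y+\vartheta\mathbf 1_{S^c}$ has sum $l$. Its entries lie in $[0,1]$, so it is a convex combination of indicators of $l$-element subsets of $S^c$. Projecting onto $\mathfrak a$ gives (3.1).

In signed type, $\frac{\sqrt l}2y$ is a convex combination of indicators of subsets of $S^c$ with at most $l$ elements. Each of these is the mean of two vectors supported in $S^c$ with exactly $l$ nonzero entries, all equal to $\pm1$. Such vectors lie in $\mathbf W_S\mathbf 1_U$, because the parity of the sign changes can be corrected on an unused coordinate. This proves (3.1).

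Statement 1 follows from (3.1), (F1) and $\langle f_S,Af_S\rangle=0$.

For statement 2, let $E=\operatorname{span}(\bar f_S,\bar f_U)$ and $R=(S\cup U)^c$. The complement of $E$ in $\mathfrak a$ is spanned by the roots $e_i-e_j$ with $i,j$ both in $S$, both in $U$ or both in $R$, together with the roots $e_i+e_j$, for distinct $i,j\in R$, in signed type. Apply Lemma 2.1 to an $A$ attaining $\beta(k,l)$. It gives $\mu\,\bar f_S\wedge\bar f_U\in\Omega$, where
$$|\mu|=\frac{\beta(k,l)}{|\bar f_S|^2|\bar f_U|^2-\langle\bar f_S,\bar f_U\rangle^2}\ge\beta(k,l).$$
Conjugating by $\mathbf W_S$ and using (3.1), we get $\frac\mu2\bar f_S\wedge\bar y\in\Omega$. Since $0\in\Omega$, this operator may be scaled down. ∎

**Lemma 3.2.** *For all $x,y\in\mathbb R^n$ and $A\in\Omega$,*
$$|\langle y,Ax\rangle|\le32\,\beta(k,l)\,\|x\|_{(k)}\|y\|_{(l)}.$$

*Proof.* Put $m(k,l)=\sqrt{kl}\,\beta(k,l)$. Lemma 3.1(1), applied to an indicator, gives $m(k,l')\le2m(k,l)$ for $l'\le l$. By symmetry, $m(k',l')\le4m(k,l)$ whenever $k'\le k$ and $l'\le l$.

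For arbitrary sets with $|S|\le k$ and $|U|\le l$, skew-symmetry gives
$$\langle\mathbf 1_U,A\mathbf 1_S\rangle=\langle\mathbf 1_{U\setminus S},A\mathbf 1_S\rangle+\langle\mathbf 1_{U\cap S},A\mathbf 1_{S\setminus U}\rangle.$$
Each term involves two disjoint sets, so the left side has modulus at most $8m(k,l)$.

If $\|x\|_{(k)}\le1$, then the positive and negative parts of $\sqrt k\,x$ are convex combinations of such vectors $\mathbf 1_S$. The same applies to $y$, and the four resulting terms give the claim. ∎

**Lemma 3.3.** *For all orthonormal $x,y\in\mathfrak a$ we have $\frac{c(X)}{2n^2}\,x\wedge y\in\Omega$. In particular, all $\beta(k,l)$ are positive.*

*Proof.* The largest modulus of an entry of a matrix in $\Omega$ is $\beta(1,1)$, so $\beta(1,1)\ge c(X)/n$. Lemma 3.1(2) and conjugation by a transposition show that both operators $\pm\frac12\beta(1,1)\,\bar e_i\wedge\bar e_j$ lie in $\Omega$. Now use $x\wedge y=\sum_{i,j}x_iy_j\,\bar e_i\wedge\bar e_j$ and $\sum_{i,j}|x_iy_j|\le n$. ∎

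Only dyadic sizes will be needed. Put
$$L=\lfloor\log_2n\rfloor-4\ge1,\qquad \beta_{ss'}=\beta(2^s,2^{s'})\quad(0\le s,s'\le L),$$
so that $n/32<2^L\le n/16$.

Given $a\in\mathbb R^n$, order its entries by decreasing modulus $a_1^*\ge\dots\ge a_n^*$, breaking ties arbitrarily. Write $a=a^0+\dots+a^L$ as follows. The block $a^0$ keeps the first entry. For $0<s<L$, the block $a^s$ keeps the entries in positions $2^{s-1}+1,\dots,2^s$. The block $a^L$ keeps the rest.

Each $a^s$ has at most $32\cdot2^s$ nonzero entries, so $\|a^s\|_{(2^s)}\le32\cdot2^{s/2}\|a^s\|_\infty$. Moreover, $\|a^s\|_\infty\le a^*_{2^{s-1}}$ for $s\ge1$, and $\sum_j2^j(a^*_{2^j})^2\le2|a|^2$. Therefore
$$\sum_{s=0}^L\|a^s\|_{(2^s)}^2\lesssim|a|^2.\tag{3.2}$$

## 4. Converse to the Speed Limit

The key step is to find one support size that couples to every nonnegative vector at rate $c(X)/\sqrt n$.

**Lemma 4.1.** *Let $r\ge32$. There are $k\le n/16$ and $\rho\gtrsim c(X)/\sqrt n$ with the following property. If $|S|=k$ and $y\ne0$ is nonnegative and zero on $S$, then one of $\pm\rho\,\bar f_S\wedge\bar y/|y|$ belongs to $\Omega$.*

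*Proof.* Introduce the weights
$$\gamma_s=\max\big\{\sqrt{2^s/n},\ 2^{-s/2}\big\},\qquad0\le s\le L.$$
They decay geometrically away from both ends of the range, so $\sum_s\gamma_s\lesssim1$. Let $\varepsilon=\max_{s,s'}\beta_{ss'}/\sqrt{\gamma_s\gamma_{s'}}$. For unit vectors $a,b$ and $A\in\Omega$, Lemma 3.2, the Cauchy–Schwarz inequality and (3.2) give
$$|\langle b,Aa\rangle|\le32\varepsilon\Big(\sum_s\sqrt{\gamma_s}\,\|a^s\|_{(2^s)}\Big)\Big(\sum_s\sqrt{\gamma_s}\,\|b^s\|_{(2^s)}\Big)\lesssim\varepsilon.$$
Thus $\varepsilon\gtrsim c(X)$.

Choose a pair $s,s'$ attaining $\varepsilon$, ordered so that $\gamma_{s'}\le\gamma_s$. Then $\beta_{ss'}\ge\varepsilon\gamma_{s'}$. On the other hand, every $y\in\mathbb R^n$ satisfies
$$\|y\|_{(2^{s'})}\le\max\big\{2^{s'/2},\sqrt{n/2^{s'}}\big\}\,|y|=\sqrt n\,\gamma_{s'}|y|.$$
Lemma 3.1(2) now gives the claim with $k=2^s$ and $\rho=\varepsilon/(2\sqrt n)$. ∎

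**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $\mathfrak g$ have irreducible Weyl group and rank $r\ge2$.*

1. *Every skew-symmetric drift with $c(X)>0$ satisfies*
$$\frac1{C\,c(X)}\le T(X)\le\frac{C\sqrt r}{c(X)}.$$
2. *Some skew-symmetric drift satisfies $c(X)=1$ and $T(X)\ge\sqrt r/C$.*

The lower bound in statement 1 is the speed limit of [1].

*Proof.* **Ranks below 32.** Only finitely many Weyl groups occur. For each of them the quotient of the unit sphere has positive diameter, which gives the lower bound.

By a theorem of Steinberg, the exterior powers of an irreducible reflection representation are irreducible [12, Thm. 5.1.4]. Hence the $\mathbf W$-orbit of any nonzero $A\in\mathfrak{so}(\mathfrak a)$ spans $\mathfrak{so}(\mathfrak a)$. Its mean is zero by the proof of Lemma 2.1. Thus $\max_w\operatorname{tr}(B^\top wAw^{-1})>0$ for all nonzero $A,B\in\mathfrak{so}(\mathfrak a)$.

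By compactness, $\Omega$ contains a ball about $0$ of radius $\gtrsim c(X)$. Following great circles gives $T(X)\lesssim1/c(X)$. For statement 2, take $X=x\wedge y$ with orthonormal $x,y\in\mathfrak a$.

**Upper bound for $r\ge32$.** Take $k$ and $\rho$ from Lemma 4.1. For $|S|=k$, put
$$V_S=\{v\in\mathfrak a:v_i=0\text{ for all }i\in S\}.$$
This space is orthogonal to $\bar f_S$.

Let $a$ be a unit vector. By Lemma A.1, we can write $\Pi_{V_S}a=u_+-u_-$ with orthogonal $u_\pm\in V_S$. The same lemma provides nonnegative $y_\pm$, zero on $S$, such that
$$\bar f_S\wedge\bar y_\pm=\bar f_S\wedge u_\pm,\qquad|y_\pm|\le\sqrt5\,|u_\pm|.$$
Hence, whenever $u_\pm\neq0$, the plane $\operatorname{span}(\bar f_S,u_\pm)$ has rate at least $\rho/4$. One rotation in each of these planes replaces $a$ by
$$a-\Pi_{V_S}a+\lambda\bar f_S\tag{4.1}$$
for some $\lambda\in\mathbb R$.

The vector (4.1) is orthogonal to $V_S$. It is therefore constant on $S^c$, and in signed type it is zero there. Repeat the step with a set $S'\subseteq S^c$ of size $k$. By (4.1), the state remains constant on $S'$, and it becomes orthogonal to $V_{S'}$. It therefore equals $\pm\bar f_{S'}/|\bar f_{S'}|$. A half turn in any of the available planes through $\bar f_{S'}$ corrects the sign.

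Thus at most five rotations take any unit vector to one fixed unit vector. Their inverses are rotations in the same planes. Any two unit vectors are consequently joined by at most ten rotations, and Lemma 2.2 gives
$$T(X)\le80\pi/\rho\lesssim\sqrt r/c(X).$$

**Lower bounds for $r\ge32$.** Put $q=\lfloor n/4\rfloor$ and choose four disjoint sets of $q$ coordinates. Let $x,y\in\mathfrak a$ vanish outside these sets and have entries of modulus $1/(2\sqrt q)$ on them, with sign patterns $(+,+,-,-)$ and $(+,-,+,-)$. These vectors are orthonormal.

The function $\|\cdot\|_\infty$ is $\mathbf W$-invariant and $1$-Lipschitz, and $\|h\|_\infty-\|x\|_\infty\ge1/2$. Hence $T(X)\ge1/(2c(X))$ for every drift.

Now let $X=x\wedge y$, as an operator on $\mathfrak p$. Then $c(X)=1$ and $X_K=x_K\wedge y_K$, where $x_K=\Pi_{\mathfrak a}\mathrm{Ad}_K^{-1}x$ and $y_K=\Pi_{\mathfrak a}\mathrm{Ad}_K^{-1}y$. By Kostant's theorem, the entries of $x_K$ and $y_K$ have modulus at most $1/(2\sqrt q)$. Every solution of (C) on the unit sphere therefore satisfies $\|a'\|_\infty\le q^{-1/2}$. Going from $x$ to $\mathbf Wh$ takes time at least $\sqrt q/2$. ∎

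**Remark 4.3.** Irreducibility cannot be omitted. If $\mathfrak g$ is a sum of two symmetric Lie algebras of positive rank and $X$ acts on only one of them, then $T(X)=\infty$ even when $c(X)>0$.

## 5. A Refined Speed Limit

Again let $r\ge32$. The *scale graph* of $X$ is the complete graph on $\{0,\dots,L\}$ in which the edge $\{s,s'\}$ has length $1/\beta_{ss'}$. Let $D(X)$ be its diameter in the shortest-path metric. Every edge has length at least $1/c(X)$, so $D(X)\ge1/c(X)$.

### 5.1. Lower Bound

**Proposition 5.1.** *Let $\chi:\{0,\dots,L\}\to\mathbb R$ satisfy $\beta_{ss'}|\chi(s)-\chi(s')|\le1$ for all $s,s'$, and put*
$$F(a)=\sum_{s=0}^L\chi(s)\,|a^s|^2.$$
*For unit vectors $a,b\in\mathfrak a$, steering (C) from $a$ into $\mathbf Wb$ takes time $\gtrsim|F(a)-F(b)|/\log r$.*

*Proof.* The function $F$ is a quadratic form in $(a_1^*,\dots,a_n^*)$. It is thus well defined, $\mathbf W$-invariant and Lipschitz on the sphere.

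Fix a solution $a(t)$ and an ordering of the coordinates. At the times when this ordering sorts $a(t)$, the value $F(a(t))$ agrees with a fixed quadratic form in $a(t)$. Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree, and there are finitely many orderings. For almost every $t$, with $a'=Aa$ and $A\in\Omega$, we conclude that
$$\frac d{dt}F(a)=2\sum_{s,s'}\chi(s)\langle a^s,Aa^{s'}\rangle=\sum_{s,s'}\big(\chi(s)-\chi(s')\big)\langle a^s,Aa^{s'}\rangle.$$
By Lemma 3.2 and (3.2), the modulus of this expression is at most
$$32\Big(\sum_s\|a^s\|_{(2^s)}\Big)^2\lesssim L+1.\qquad∎$$

### 5.2. Upper Bound

For the converse, we move the state toward $h$ along a tree of disjoint sets.

**Lemma 5.2.** *Let $S_0=\{1\},S_1,\dots,S_m$, with $m\ge1$, be disjoint nonempty sets. In type A, assume that they leave at least $n/8$ coordinates uncovered. For each $j\ge1$, choose a parent index $\pi(j)<j$ and an integer $l_j\le n/16$ with $l_j/2\le|S_j|\le l_j$. Let $E=\operatorname{span}(\bar{\mathbf 1}_{S_0},\dots,\bar{\mathbf 1}_{S_m})$.*

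*Then (C) steers any $a\in\mathfrak a$ to $|\Pi_Ea|\,h+(a-\Pi_Ea)$ in time*
$$\lesssim\sum_{j=1}^m\frac1{\beta(|S_{\pi(j)}|,l_j)}.$$

*Proof.* Let $E_j=\operatorname{span}(\bar{\mathbf 1}_{S_0},\dots,\bar{\mathbf 1}_{S_j})$ and $G_j=(S_0\cup\dots\cup S_{j-1})^c$. Put $\alpha_j=|S_j|/|G_j|\le1/2$ in type A and $\alpha_j=0$ in signed type. The vector
$$\nu_j=\mathbf 1_{S_j}-\alpha_j\mathbf 1_{G_j}$$
spans the orthogonal complement of $E_{j-1}$ in $E_j$, and $|\nu_j|^2=|S_j|(1-\alpha_j)\ge l_j/4$.

Write $S=S_{\pi(j)}$ and $y=\nu_j+\alpha_j\mathbf 1_{S^c}$. This vector equals $1$ on $S_j$, equals $\alpha_j$ on $G_j^c\setminus S$, and vanishes elsewhere. Hence $\|y\|_\infty\le1$ and $\|y\|_1\le|S_j|+\alpha_jn\le9l_j$, so that $\|y\|_{(l_j)}\le9\sqrt{l_j}$. Moreover, $\bar f_S\wedge\bar y=\bar f_S\wedge\nu_j$. By Lemma 3.1(2), the plane $\operatorname{span}(\bar f_S,\nu_j)\subseteq E_j$ has rate $\gtrsim\beta(|S|,l_j)$.

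For $j=m,m-1,\dots,1$, rotate in this plane until the component of the state along $\nu_j$ vanishes. This moves the $E$-component from $E_j$ into $E_{j-1}$ and leaves the $E^\perp$-component unchanged. The last rotation can be chosen so that the coefficient of $h$ is nonnegative. ∎

**Theorem 5.3.** *There is an absolute constant $C$ such that, for irreducible Weyl groups of rank $r\ge32$ and all skew-symmetric drifts with $c(X)>0$,*
$$\frac{D(X)}{C\log r}\le T(X)\le C\,D(X)\log r.$$

*Proof.* Write $D=D(X)$.

**Lower bound.** Let $\chi(s)$ be the distance from $0$ to $s$ in the scale graph, and let $s\ge1$ maximize it. Then $\chi(s)\ge D/2$. Let $z\in\mathfrak a$ have $2^{s-1}$ entries equal to $2^{-s/2}$, the same number equal to $-2^{-s/2}$, and zeros elsewhere. We have
$$F(z)\ge\chi(s)/2,\qquad F(h)\le\chi(s)/n.$$
Proposition 5.1 and Lemma 2.2 give the lower bound.

**One round.** Write the state as $\lambda h+b$ with $b\perp h$, so that $b_1=0$, and put $M=\|b\|_\infty$. We show that, in time $\lesssim D$, one can reach a state of the same form with $\lambda\ge0$ and $\|b\|_\infty\le M/2$.

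Divide $\{2,\dots,n\}$ into four classes on each of which $b$ varies by at most $M/2$. Let $B$ be a largest class. Cut the other three classes into at most $35$ nonempty sets of size at most $2^L$, called *leaves*. Give each leaf $U$ a scale $s\in\{1,\dots,L\}$ with $2^{s-1}\le|U|\le2^s$.

Fix a shortest-path tree of the scale graph rooted at $0$. Keep only the paths to $L$ and to the scales of the leaves. The resulting tree has total length at most $36D$.

Put $Q_0=\{1\}$. For the other vertices $s$ of this tree, choose disjoint sets $Q_s\subseteq B$ of size $2^s$. These use at most $2^{L+1}-2\le n/8-2$ coordinates, while $|B|\ge(n-1)/4$. The remainder $G$ of $B$ thus has at least $n/8$ elements. In type A, leave $G$ uncovered. In signed type, cut $G$ into at most $32$ further leaves with sizes in $[2^{L-1},2^L]$, and give them scale $L$.

List the sets $Q_s$ with parents before children, and then list the leaves. If $s'$ is the parent of $s$ in the tree, assign the parent $Q_{s'}$ and the integer $l=2^s$ to $Q_s$ and to every leaf of scale $s$. There are at most $67$ leaves, and every tree edge has length at most $D$. The time in Lemma 5.2 is therefore $\lesssim D$.

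That lemma replaces $b$ by $b-\Pi_Eb$. The listed sets, together with $G$ in type A, partition $\{1,\dots,n\}$, and $\Pi_Eb$ is obtained by averaging $b$ over each cell. Every cell other than $\{1\}$ lies in one class. Hence $\|b-\Pi_Eb\|_\infty\le M/2$.

**Conclusion.** Start from any unit vector. After $\lceil3\log_2n\rceil$ rounds we have $|b|\le n^{-5/2}$, so the angle between the state and $h$ is at most $n^{-2}$. Lemma 3.3 completes the transfer to $h$ within time $2/c(X)\le2D$.

The drift $-X$ has the same scale graph. Applying the construction to $-X$ and reversing time steers $h$ to any unit vector within the same bound. Lemma 2.2 finishes the proof. ∎

We do not claim that the logarithmic factors are optimal.

## 6. Consequences for Bipartite Quantum Systems

Let $\mathcal H$ be $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$, $\operatorname{Sym}^2\mathbb C^d$ or $\bigwedge^2\mathbb C^d$. The *local* Hamiltonians are $H_1\otimes1+1\otimes H_2$, with $H_1=H_2$ in the last two cases. Consider the Schrödinger equation with drift $X=-iH$ and unbounded local controls that generate all local unitaries, including global phases.

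By [2, Sec. 2 and App. A], this is a system (A) with $\mathfrak p=\mathcal H$ and inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$. The space $\mathfrak a$ consists of the real diagonal states, or the real quasi-diagonal states for fermions. The Weyl group consists of all signed permutations. The rank is $\min(d_1,d_2)$, $d$ or $\lfloor d/2\rfloor$, respectively.

For distinguishable particles, $\beta(k,l)$ is the largest modulus of a matrix element of $H$ between maximally entangled states of Schmidt ranks $k$ and $l$ with locally orthogonal supports. In all three cases the speed limit can be replaced by the interaction strength
$$\delta(H)=\min\{\|H-H_{\rm loc}\|:H_{\rm loc}\text{ local}\}.$$

**Lemma 6.1.** *If $r\ge2$, then $\delta(H)/25\le c(-iH)\le\delta(H)$.*

*Proof.* Local Hamiltonians induce the zero vector field, which gives the upper bound.

Let $\mathcal L\subseteq\operatorname{End}(\mathcal H)$ be the complex span of the local Hamiltonians, and let $\mathcal U$ be its Hilbert–Schmidt complement. The local unitaries act irreducibly on $\mathcal U$. In the first case this holds because $\mathcal U=\mathfrak{sl}_{d_1}\otimes\mathfrak{sl}_{d_2}$. In the other two, Pieri's rule splits $\operatorname{End}(\mathcal H)$ into the trivial module, the adjoint module and one further irreducible module.

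Split each one-particle space, of dimension $d$, into orthogonal halves of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $P_j$ project onto the states with both particles in half $j$. The map $Z\mapsto P_1ZP_2$ is an orthogonal projection of $\operatorname{End}(\mathcal H)$ that annihilates $\mathcal L$. By Schur's lemma, its average over conjugation by local unitaries is $\lambda\Pi_{\mathcal U}$, and taking traces gives
$$\lambda=\frac{\operatorname{rank}P_1\cdot\operatorname{rank}P_2}{\dim\mathcal U}.$$
For distinguishable particles, $\lambda\ge1/16$, since $\lfloor d/2\rfloor\lceil d/2\rceil\ge(d^2-1)/4$. In the other cases, $16\lambda$ has the following values.

| | $d$ even | $d$ odd |
|---|---|---|
| bosons, $d\ge2$ | $\dfrac{(d+2)^2}{(d+3)(d-1)}$ | $\dfrac{(d+1)^2}{d^2}$ |
| fermions, $d\ge4$ | $\dfrac{(d-2)^2}{(d+1)(d-3)}$ | $\dfrac{(d-1)^2}{d^2}$ |

Thus $\lambda\ge1/25$ in all cases. With $V$ ranging over the local unitaries,
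$$\frac{\delta(H)}{25}\le\lambda\|\Pi_{\mathcal U}H\|\le\max_V\|P_1V^*HVP_2\|.$$

Take unit vectors $\psi_j$ in the range of $P_j$. Diagonalizing in the two halves separately gives a single local unitary that moves both vectors into $\mathfrak a$. Hence $\operatorname{Re}\langle\psi_1|(-iV^*HV)\psi_2\rangle\le c(-iH)$. The phase of $\psi_1$ is arbitrary, so the last maximum is at most $c(-iH)$. ∎

**Corollary 6.2.** *In each of the three settings with $r\ge2$, every nonlocal Hamiltonian satisfies*
$$\frac1{\delta(H)}\lesssim T(-iH)\lesssim\frac{\sqrt r}{\delta(H)}.$$
*For every choice of dimensions with $r\geq2$, some $H$ attains the upper bound up to an absolute constant.*

*Proof.* The bounds follow from Theorem 4.2 and Lemma 6.1. For sharpness, take $x,y\in\mathfrak a$ as in the proof of Theorem 4.2(2), and set
$$-iH=|y\rangle\langle x|-|x\rangle\langle y|=x\wedge y+(ix)\wedge(iy).\tag{6.1}$$
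Then $c(-iH)=\delta(H)=1$, which settles the case $r<32$. The vectors $ix$ and $iy$ lie in the $\mathbf K$-orbits of $x$ and $y$. For $r\ge32$, the earlier estimate of $\|a'\|_\infty$ therefore holds with an extra factor $2$. ∎

For distinguishable particles, the bound does not depend on the dimension of the larger subsystem.

## 7. Worked Example

Take $\mathfrak g=\mathfrak{so}(n,n)$ with $n\ge32$, so that the reduced state consists of the signed singular values of a real $n\times n$ matrix. Let
$$X=x\wedge y,\qquad x=e_1,\qquad y=(0,1,\dots,1)/\sqrt{n-1}.$$
Then $c(X)=1$, and the speed limit of [1] gives only a constant lower bound on $T(X)$. Indeed, the drift alone takes $e_1$ to $(1,\dots,1)/\sqrt n$ in time less than $\pi/2$.

By Kostant's theorem, $X_K=x_K\wedge y_K$ with $\|x_K\|_1\le1$ and $\|y_K\|_\infty\le(n-1)^{-1/2}$. For $k\le l$ this gives the upper bound in
$$\sqrt{\frac l{k(n-1)}}\le\beta(k,l)\le2\sqrt{\frac l{k(n-1)}}.$$
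The lower bound is obtained with $K$ the identity and $1\in S$. The edge $\{s,s'\}$ of the scale graph thus has length $\asymp\sqrt n\,2^{-|s-s'|/2}$.

The edge $\{0,L\}$ has bounded length, and every vertex is joined to $0$ or $L$ by an edge of length $\lesssim n^{1/4}$. All edges at the vertex $\lfloor L/2\rfloor$ have length $\gtrsim n^{1/4}$. Hence $D(X)\asymp n^{1/4}$, and Theorem 5.3 gives
$$\frac{n^{1/4}}{\log n}\lesssim T(X)\lesssim n^{1/4}\log n.$$

For large $n$, Proposition 5.1 also identifies a hard target. Reaching a matrix with $2^{\lfloor L/2\rfloor}\asymp\sqrt n$ equal nonzero singular values from $e_1$ takes time $\gtrsim n^{1/4}/\log n$.

The same estimates hold on $\mathbb C^n\otimes\mathbb C^n$ for the Hamiltonian (6.1) built from these $x$ and $y$. Starting from a product state, it creates maximal entanglement in bounded time, but it needs time $n^{1/4+o(1)}$ to create a flat Schmidt spectrum of rank of order $\sqrt n$.

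## Appendix A. Technical Results

*Proof of Lemma 2.2.* Let $T_0$ be the infimum in the statement. Facts (F1) and (F2) give $T_0\le T(X)$.

Conversely, let $T>T_0$. Since $0\in\Omega$, the reduced transfers can be made to last exactly time $T$. By (F3), the set reachable by (A) at time $T$ from any unit vector is dense in the unit sphere of $\mathfrak p$.

Let $\mathbf H\subseteq\mathrm{SO}(\mathfrak p)$ be the connected Lie subgroup whose Lie algebra is generated by $X$ and $\mathrm{ad}_{\mathfrak k}$. Its orbits on the sphere are dense, so it acts irreducibly. A connected irreducible Lie subgroup of $\mathrm{SO}(\mathfrak p)$ is closed [13, App. 5]. Thus $\mathbf H$ is transitive on the sphere, and (A) satisfies the Lie algebra rank condition there.

Under this condition, the set of points that can be steered to a given target within time $\varepsilon$ has nonempty interior for every $\varepsilon>0$ [14, Thm. 9]. It meets the dense reachable set, so $T(X)\le T+\varepsilon$. ∎

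**Lemma A.1.** *Let $r\ge32$ and $1\le|S|\le n/16$. Every $u\in V_S$ can be written as $u_+-u_-$ with orthogonal $u_\pm\in V_S$, in such a way that there are nonnegative $y_\pm\in\mathbb R^n$, zero on $S$, with*
$$\bar y_\pm\in u_\pm+\mathbb R\bar f_S,\qquad|y_\pm|\le\sqrt5\,|u_\pm|.$$

*Proof.* In signed type, let $u_\pm=y_\pm$ be the positive and negative parts of $u$.

In type A, regard all vectors as functions on $S^c$, and put $N=|S^c|$. Let $\mu$ be a median of $u$. Let $z_\pm$ be the positive and negative parts of $u-\mu$, and let $m_\pm$ be their means. Put $w_\pm=z_\pm-m_\pm\mathbf 1_{S^c}\in V_S$. Then
$$u=w_+-w_-,\qquad\langle w_+,w_-\rangle=-Nm_+m_-,\qquad|w_\pm|^2\ge\tfrac N2m_\pm^2.$$
The last inequality holds because each $z_\pm$ vanishes on at least half of the coordinates.

Let $v$ be an extreme point of the polytope
$$\{v\in[-1,1]^{S^c}:v\perp\mathbf 1_{S^c},\,w_+,\,w_-\}.$$
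All but at most three of its entries are $\pm1$, so $|v|^2\ge N/2$. Choose $\vartheta\ge0$ with $\vartheta^2|v|^2=Nm_+m_-$, and set $u_\pm=w_\pm+\vartheta v$. These vectors are orthogonal, their difference is $u$, and
$$|u_\pm|^2\ge\tfrac N2(m_\pm^2+\vartheta^2)\ge\tfrac N4(m_\pm+\vartheta)^2.$$
The vectors $y_\pm=u_\pm+(m_\pm+\vartheta)\mathbf 1_{S^c}$ are nonnegative and satisfy
$$|y_\pm|^2=|u_\pm|^2+N(m_\pm+\vartheta)^2\le5|u_\pm|^2.$$
Finally, $\bar{\mathbf 1}_{S^c}$ is a multiple of $\bar f_S$. ∎
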